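\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\opt}{\mathrm{OPT}}

\title{A $4/3$-Approximation for Contiguous Monotone\\
Moldable Job Scheduling in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Contiguous Monotone Moldable Job Scheduling (CMMJS). Each of $n$
independent jobs must run on an interval of $m$ identical machines, and giving
a job more machines neither increases its time nor decreases its work. Among
algorithms that run in time $\tilde O(nm)$, the best known guarantee for the
makespan is $1.4353+\varepsilon$, obtained in time
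$O(nm\log\frac1\varepsilon)$ by Edler, Jansen and Ohnesorge (2026). We give a
deterministic algorithm with ratio $\frac43$ and running time
$O(n+\min\{n,m\}\log^2 m)$, counting arithmetic operations and queries to the
processing times. The schedule is contiguous, and the ratio holds even against
the non-contiguous optimum. This passes the $\frac{10}{7}$ barrier of the
earlier approach and removes its linear dependence on $m$, answering two
questions left open there. The method also gives a
$(\frac43+\varepsilon)$-approximation for CPU/GPU scheduling, in time
polynomial in $\frac1\varepsilon$ and the numbers of jobs and machines.
\end{abstract}

\noindent\textbf{Keywords.} Moldable Jobs, Contiguous Scheduling,
Approximation Algorithms.

\section{Introduction}

An instance of CMMJS consists of $n$ jobs and $m$ identical machines arranged
in a row. On $k\in[m]$ machines, job $j$ takes time $t_j(k)>0$ and has work
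$w_j(k)=k\,t_j(k)$. Jobs are \emph{monotone}: $t_j$ is non-increasing and
$w_j$ is non-decreasing. A schedule gives each job a starting time and a set
of machines, which the job holds exclusively until it ends. The schedule is
\emph{contiguous} if all these sets are intervals. We want to minimize the
makespan. Throughout, $\opt$ is the least makespan of \emph{any} schedule,
contiguous or not, so a bound in terms of $\opt$ covers both variants. In
running times we assume $m\ge2$ and charge unit cost for an arithmetic
operation and for evaluating $t_j(k)$.

The problem contains $P\|C_{\max}$ and is therefore strongly NP-hard. Ratio
$2$ is achievable even without monotony~\cite{TWY92,LT94}. The non-contiguous
monotone variant has a PTAS~\cite{JT08,JL18}, and the contiguous variant has a
pseudo-polynomial $(\frac54+\varepsilon)$-approximation~\cite{JR19}. These two
ratios are smaller than ours. However, each refers only to the optimum of its
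own variant, and the running times are polynomials of astronomically large
degree; see the estimates in~\cite{JO26}.

A separate line of work therefore asks what can be achieved in time about $nm$
(Table~\ref{tab}). Mouni\'e, Rapine and Trystram~\cite{MRT07} obtained
$\frac32+\varepsilon$ from a knapsack problem. Their algorithm was accelerated
in~\cite{JL18,GJO23}, and Wu, Zhang and Chen~\cite{WZC23} reached exactly
$\frac32$. Jansen and Ohnesorge~\cite{JO26} went below $\frac32$. Edler,
Jansen and Ohnesorge~\cite{EJO26} then gave a tight analysis of that
algorithm, with ratio $\frac{2\sqrt e}{2\sqrt e-1}+\varepsilon$. They asked
whether $\frac{10}7$ can be reached and whether the dependence on $m$ can be
reduced. Our main result answers both questions.

\begin{table}[t]
\centering
\caption{Fast algorithms for monotone moldable jobs. For the entries marked *,
see the discussion of contiguity in~\cite{JO26,EJO26}.}\label{tab}
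\begin{tabular}{llll}
\textbf{Ratio}&\textbf{Time}&\textbf{Contiguous}&\textbf{Reference}\\\hline
$3/2+\varepsilon$&$O(nm\log(1/\varepsilon))$&yes*&\cite{MRT07}\\
$3/2+\varepsilon$&$\tilde O(n/\varepsilon^3)$&yes*&\cite{JL18}\\
$3/2+\varepsilon$&$\tilde O(n/\varepsilon)$&yes*&\cite{GJO23}\\
$3/2$&$\tilde O(nm)$&no&\cite{WZC23}\\
$1.4593+\varepsilon$&$O(nm\log(1/\varepsilon))$&yes&\cite{JO26}\\
$1.4353+\varepsilon$&$O(nm\log(1/\varepsilon))$&yes&\cite{EJO26}\\
$4/3$&$O(n+\min\{n,m\}\log^2m)$&yes&Theorem~\ref{thm:main}\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
For every instance of CMMJS, a contiguous schedule of makespan at most
$\frac43\opt$ can be computed deterministically in time
$O(n+\min\{n,m\}\log^2m)$.
\end{theorem}

For each makespan guess the algorithm solves one knapsack problem with at most
four options per job. Everything else consists of greedy steps. The outer
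scheme comes from~\cite{MRT07}: minimize the work subject to a bound on the
number of machines, and insert the small jobs last. From~\cite{JO26} we take
the ideas of charging a job of medium length half its machines and of pairing
jobs of equal odd width. Lemma~\ref{lem:cover} below is a discrete variant of
the hyperbola argument of~\cite{JO26,EJO26}.

Two further ideas lead to $\frac43$. First, we charge each job essentially the
number of machines it will occupy in \emph{our} schedule, and show that jobs
which are overcharged in this way are paid for by their neighbours in an
optimal schedule. Second, we use the hyperbola argument for every wide and
short job, including those that fit. Each of them then yields a surplus of
area, and two such surpluses pay for all idle machines. If there is only one
such job, which is the critical case of~\cite{EJO26}, we first spread the
other jobs over the idle machines.

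The constant $\frac43$ is exact for the algorithm and for the lower bound it
uses.

\begin{lemma}\label{lem:tight}
There is an instance on which the algorithm returns makespan $\frac43\opt$.
For every $m\ge2$ there is an instance and a guess $d$ that has an admissible
selection (Definition~\ref{def:sel}) although $\opt=(\frac43-\frac1{3m})d$.
\end{lemma}

In CPU/GPU scheduling there are $m_c$ CPUs and $m_g$ GPUs. A job runs either
as a monotone moldable job on the CPUs or for a given time on one GPU. Germann
et al.~\cite{GJOT24} gave a $(\frac32+\varepsilon)$-approximation, which was
improved to $1.4353+\varepsilon$ in~\cite{EJO26}. Our CPU algorithm fits into
the same framework.

\begin{theorem}\label{thm:gpu}
For $0<\varepsilon\le\frac12$, CPU/GPU scheduling has a
$(\frac43+\varepsilon)$-approximation with running time
$O(n^2m_cm_g\,\varepsilon^{-1}\log(n/\varepsilon))$. Its CPU schedule is
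contiguous.
\end{theorem}

\paragraph*{Organization of the Paper}
Section~\ref{sec:main} proves the guarantee of Theorem~\ref{thm:main}, and
Section~\ref{sec:gpu} proves Theorem~\ref{thm:gpu}. The appendices contain the
edge cases of the packing (\ref{app:edge}), the instances for
Lemma~\ref{lem:tight} (\ref{app:tight}), two calculations (\ref{app:calc}),
and the search for the guess and the knapsack solution (\ref{app:alg}).

\subsection{Preliminaries}

We use dual approximation~\cite{HS87}: we fix a makespan guess $d$ and scale
time so that $d=1$. Let $\gamma_j(x)$ be the least $k$ with $t_j(k)\le x$, or
$\infty$ if there is none. A job is \emph{small} if $t_j(1)\le\frac13$ and
\emph{big} otherwise.

Every job will receive an \emph{allotment} $\alpha_j$, and its \emph{area} is
$a_j=w_j(\alpha_j)$. We write $a(S)=\sum_{j\in S}a_j$. By monotony,
\begin{equation}\label{eq:compress}
t_j(k)\le a_j/k\qquad\text{for all }k\le\alpha_j.
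\end{equation}
We only ever run $j$ on $k\le\alpha_j$ machines, and then we reserve exactly
the time $a_j/k$ for it. All loads and heights refer to reserved times.

Let $\rho(x)$ be the least number of the form $i2^s$, with $i\in[16]$ and
$s\in\mathbb Z_{\ge0}$, that is at least $x$. Then
\begin{equation}\label{eq:rho}
\rho(x)=\lceil x\rceil\quad(0<x\le16),\qquad \rho(x)<\tfrac98x\quad(x>16).
\end{equation}
We use $\rho$ instead of the ceiling only to speed up the algorithm.

A small job has $\alpha_j=1$. A big job takes one of the following
\emph{modes}. A mode is available if its allotment is finite and its condition
holds.
\begin{center}
\begin{tabular}{llll}
\textbf{Mode}&\textbf{Allotment $\alpha_j$}&\textbf{Condition}&
\textbf{Cost $c_j$}\\\hline
full&$\gamma_j(1)$&$t_j(1)>2/3$&$\rho(3a_j/4)$\\
half&$\gamma_j(2/3)$&$\alpha_j\le5$&$\alpha_j/2$\\
third&$\gamma_j(2/3)$&$\alpha_j\le2$ and $t_j(\alpha_j)\le4/9$&$\alpha_j/3$\\
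flat&$\gamma_j(1/3)$&none&$0$\\\hline
\end{tabular}
\end{center}
In every mode $\frac13<a_j\le\alpha_j$. In the half and third modes, the
minimality of $\gamma_j(2/3)$ gives
\begin{equation}\label{eq:half}
\tfrac23(\alpha_j-1)<a_j\le\tfrac23\alpha_j.
\end{equation}
A \emph{$k$-job} is a job in half mode with $\alpha_j=k$. A $3$-job is
\emph{light} if its area is at most $\frac32$.

\begin{definition}\label{def:sel}
A \emph{selection} assigns an available mode to each big job. Let $C$ be its
total cost, $\tau$ the total allotment of its $1$-jobs and $2$-jobs, and $y$
its number of light $3$-jobs. The selection is \emph{valid} if $2C$ is an
integer and either $C\le m-\frac12$, or $C=m$ and the following hold.
\begin{itemize}
\item[(R1)] If there is a $3$-job, then $\tau+2y\ge2$.
\item[(R2)] If there is a $5$-job, then $\tau+2y\ge4$.
\item[(R3)] If $\tau=1$, then the only $1$-job has area at most $\frac7{12}$.
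\end{itemize}
It is \emph{admissible} if it is valid and the total area of all jobs, small
ones included, is at most $m$.
\end{definition}

The algorithm finds a guess $d\le\opt$ with an admissible selection. It then
packs the big jobs that are not flat, adds the flat jobs, and fills in the
small jobs. Three lemmas describe these steps.

\begin{lemma}\label{lem:exist}
If $\opt\le1$, then there is an admissible selection.
\end{lemma}

\begin{lemma}\label{lem:pack}
An admissible selection can be turned into a contiguous schedule of makespan
at most $\frac43$ in time $O(n+m\log m)$, and in time $O(n)$ if no job is
flat.
\end{lemma}

\begin{lemma}\label{lem:find}
A guess $d\le\opt$ and an admissible selection for it can be found in time
$O(n+\min\{n,m\}\log^2m)$. If $m\ge10n$, this selection has no flat job.
\end{lemma}

We will use the following parity fact several times.
\begin{equation}\label{eq:parity}
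\parbox{0.86\textwidth}{A multiset of ones and twos with sum $T$ has a
submultiset with sum $i$ whenever $0\le i\le T$ and $i\equiv T\pmod 2$. The
rest then contains an even number of ones.}
\end{equation}
Indeed, if there is a one, then all sums up to $T$ occur, and otherwise all
even sums do.

\section{A $4/3$-Approximation for Contiguous Monotone Moldable Job
Scheduling}\label{sec:main}

In this section we prove Lemmas~\ref{lem:exist} and~\ref{lem:pack}.

\subsection{Existence of an Admissible Selection}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Fix a schedule of makespan at most $1$, in which job $j$ runs on $\beta_j$
machines for time $p_j$. Call a big job \emph{short} if $p_j\le\frac13$,
\emph{medium} if $\frac13<p_j\le\frac23$, and \emph{long} otherwise. Give
short jobs the flat mode and long jobs the full mode. Give a medium job the
half mode if it is available, and the full mode otherwise. These modes are
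available and satisfy $\alpha_j\le\beta_j$, so the total area is at most $m$.

The \emph{gain} of a medium job is the integer $g_j=\beta_j-2c_j$. A medium
job with $\beta_j\le5$ is in half mode, and in half mode
$g_j=\beta_j-\alpha_j\ge0$.

\begin{claim}\label{cl:gain}
Every long job has $c_j\le\beta_j$. For every medium job:
\begin{itemize}
\item[(a)] if $g_j<0$, then $p_j>\frac47$ and $\beta_j\ge7|g_j|$;
\item[(b)] if $p_j\le\frac12$ and $\beta_j\ge4$, then $g_j\ge1$;
\item[(c)] if $p_j<\frac37$ and $\beta_j\ge3$, then $g_j\ge\beta_j/5$.
\end{itemize}
\end{claim}

The calculation is in Appendix~\ref{app:calc}.

A machine that runs a long job runs no other long or medium job. Call the
other machines \emph{open}. Each open machine runs at most two medium jobs,
and we say that it has two \emph{slots}. Let $G$ be the number of vacant slots
plus the sum of all positive gains. Let $L$ be the sum of $|g_j|$ over all
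negative gains. Counting slots gives
\begin{equation}\label{eq:slots}
2C\le2m-G+L.
\end{equation}

Let $B$ be the set of machines that run a job of negative gain. By (a), no two
such jobs share a machine, and $|B|\ge7L$. On a machine of $B$ the other slot
is vacant or holds a job with $p_j<\frac37$. By (a) and (c), such a job either
has $\beta_j\le5g_j$, or belongs to
\[
\mathcal U=\{j\text{ medium}: p_j<\tfrac37,\ g_j=0,\ \beta_j\le2\}.
\]
With $U=\sum_{j\in\mathcal U}\beta_j$ we obtain
\begin{equation}\label{eq:U}
7L\le5G+U.
\end{equation}
The jobs of $\mathcal U$ are $1$-jobs and $2$-jobs with $\alpha_j=\beta_j$, so
$\tau\ge U$. Since $\frac37<\frac49$, each of them can switch to the third
mode without changing its area.

\medskip\noindent\textbf{Case 1 ($G>L$):}
By \eqref{eq:slots}, $C\le m-\frac12$, and the selection is valid.

\medskip\noindent\textbf{Case 2 ($G<L$):}
Let $\Delta=L-G\le L$. By \eqref{eq:U}, $U\ge2L+5\Delta\ge3\Delta+4$. By
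\eqref{eq:parity}, some subset of $\mathcal U$ has total allotment $3\Delta$
or $3\Delta+3$. Switch it to the third mode. This lowers $2C$ by $\Delta$ or
$\Delta+1$, respectively. In the second case $C\le m-\frac12$. In the first
case $C\le m$ and still $\tau\ge4$, which implies (R1)--(R3).

\medskip\noindent\textbf{Case 3 ($G=L$):}
Now $C\le m$, and we verify (R1)--(R3). We may assume $\tau\le3$. Then
$2L\le U\le3$ by \eqref{eq:U}, so $L\le1$.

Call a medium job \emph{plain} if $p_j\le\frac12$ and $g_j=0$. By (b), a plain
job is a $1$-job, a $2$-job or a light $3$-job, with $\alpha_j=\beta_j$. So if
$\mu$ machines run a plain job, then $\tau+3y\ge\mu$, and hence
\begin{equation}\label{eq:plain}
\tau+2y\ge\lceil2\mu/3\rceil.
\end{equation}
Note also that of two jobs on one machine, at least one has $p_j\le\frac12$.

Suppose that $L=0$. Then no slot is vacant and all gains are zero, so every
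open machine runs a plain job. If there is a $k$-job, then at least $k$
machines are open, and \eqref{eq:plain} gives (R1) and (R2). A $1$-job of area
above $\frac7{12}$ shares its machine with a medium job with
$p_j<\frac5{12}<\frac37$. That job lies in $\mathcal U$ by (c), so $\tau\ge2$.
This proves (R3).

Suppose that $L=1$. Then $\tau\ge U\ge2$, which gives (R1) and (R3). Since
$|B|\ge7$ and $U\le3$, at least four slots on $B$ are vacant or hold a job of
positive gain. As $G=1$, these slots hold a single job $j_0$ of gain $1$, no
slot anywhere is vacant, and no other gain is positive. By (c),
$\beta_{j_0}\le5$, so $\alpha_{j_0}\le4$. Hence a $5$-job, if there is one,
has gain $0$. By \eqref{eq:half} it runs for more than $\frac8{15}$, so its
five machines lie outside $B$. Then at least $12$ machines are open. At least
$7$ of them do not run $j_0$, and each of those runs a plain job. Now
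\eqref{eq:plain} gives (R2).
\end{proof}

\subsection{Packing the Jobs That Are Not Flat}

From now on we fix an admissible selection.

A nonempty set $S$ of big jobs has \emph{width} $k(S)=\lceil3a(S)/4\rceil$. It
is a \emph{stack} if $k(S)=1$, or if every $j\in S$ has $\alpha_j\ge k(S)$ and
$a_j>\frac23$. The jobs of a stack run one after another on $k(S)$ consecutive
machines, starting at time $0$. By \eqref{eq:compress} this is feasible, and
the \emph{height} $a(S)/k(S)$ is at most $\frac43$. A single big job is a
stack, and so is every nonempty subset of a stack.

A stack is \emph{low} if its height is less than $\frac23$. A stack of width
$k\ge2$ has height above $\frac43\cdot\frac{k-1}k\ge\frac23$. So a low stack
has width $1$ and height above $\frac13$. Two low stacks can be merged into a
stack of width $1$ that is not low.

A \emph{column} is a stack, or a single job $j$ that starts at time $0$ on $k$
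consecutive machines, where $k(\{j\})\le k\le\alpha_j$. A \emph{block} is any
contiguous schedule of some big jobs on consecutive machines that ends by time
$\frac43$ and keeps each machine busy from time $0$ until its last job ends. A
\emph{layout} places blocks and columns on disjoint machines. The remaining
machines are \emph{idle}. If the blocks have total width $z$ and total area
$A_Z$, the \emph{deficit} of the layout is
\[
D=(z-A_Z)+\sum_{\text{machines $i$ outside the blocks}}
\max\{0,\tfrac23-\mathrm{load}(i)\}.
\]

\begin{lemma}\label{lem:layout}
In time $O(n)$ one can find a layout of the big jobs that are not flat such
that
\begin{itemize}
\item[(A)] it consists of stacks, at most one of which is low, or
\item[(B)] its deficit is less than $\frac13$.
\end{itemize}
\end{lemma}

\begin{proof}
Each job in full mode forms its own stack, whose width is at most its cost.

Since $2C$ is an integer, the allotments of the jobs in third mode add up to a
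multiple of $3$. As long as possible, combine one such job of allotment $1$
with one of allotment $2$. The remaining jobs have a common allotment, and
their number is divisible by $3$. Combine them in triples. Every group is a
stack whose width is at most its cost.

For even $k$, each $k$-job forms its own stack. For odd $k$, combine the
$k$-jobs in pairs. At most one $k$-job is \emph{left over}, and it forms its
own stack. By \eqref{eq:half}, a pair of $k$-jobs has width exactly $k$, and a
single $k$-job has width exactly $\lceil k/2\rceil$.

Only a leftover $1$-job can form a low stack. Let $\ell\le3$ be the number of
leftover jobs. The total width $W$ is at most the integer $C+\ell/2$. If
$W\le m$, we have (A). Otherwise $W=m+1$, and either $\ell=3$, or $\ell=2$ and
$C=m$.

\begin{claim}[Edge Cases]\label{cl:edge}
If $\ell=3$, or if $\ell=2$ and $C=m$, then the jobs in half mode can be
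rearranged in time $O(n)$ into blocks and stacks that use exactly one machine
less, such that no stack is low and $z-A_Z<\frac13$.
\end{claim}

The claim is proved in Appendix~\ref{app:edge}, which is the only place where
(R1)--(R3) are used. The rearranged layout has no idle machine and no low
stack, so it satisfies (B).
\end{proof}

\subsection{Adding the Flat and the Small Jobs}

Define the \emph{surplus} of a flat job of area $a$ by
\[
\sigma(a)=\begin{cases}0&\text{if }a\le\frac43,\\[2pt]
\frac7{24}a-\frac16&\text{if }a>\frac43.\end{cases}
\]
This function is non-decreasing, and $0\le\sigma(a)\le a$.

\begin{lemma}\label{lem:cover}
Let $r\ge0$ and $\frac23\le h_1\le\dots\le h_r$. Consider a flat job with area
$a$ and allotment $\alpha$. If $h_i+a/i>\frac43$ for all
$i\le\min\{r,\alpha\}$, then
\[
a+\sum_{i=1}^rh_i\ \ge\ r+\tfrac13+\sigma(a).
\]
\end{lemma}

\begin{proof}
Put $b=3a$, so that $1<b\le\alpha$. For $i\le\min\{r,\alpha\}$ we have
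$3(1-h_i)\le\min\{1,b/i-1\}$. For $\alpha<i\le r$ we have
$h_i\ge h_\alpha>1$. Hence $3(a+\sum_ih_i-r)\ge b-\Phi(b)$, where
\[
\Phi(b)=\sum_{i\ge1}\min\bigl\{1,\max\{0,b/i-1\}\bigr\}.
\]
\begin{claim}\label{cl:phi}
$\Phi(b)\le b-1$ for $1\le b\le4$, and $\Phi(b)\le\frac{17}{24}b-\frac12$ for
$b\ge4$.
\end{claim}
The calculation is in Appendix~\ref{app:calc}. It gives
$b-\Phi(b)\ge1+3\sigma(a)$, as required.
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that a layout contains all big jobs except for a set $R$ of flat jobs,
and that
\begin{equation}\label{eq:budget}
D<\tfrac13+\sum_{j\in R}\sigma(a_j).
\end{equation}
Then, after reordering the blocks and columns, the jobs of $R$ can be added on
pairwise disjoint intervals of machines so that each of them ends at time
$\frac43$.
\end{lemma}

\begin{proof}
Move the blocks to the right end. On the other $r=m-z$ machines, put the idle
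machines first and then the columns by non-decreasing height. Let
$h_i=\max\{\frac23,\mathrm{load}(i)\}$. The total area is at most $m$, so
\begin{equation}\label{eq:upper}
a(R)+\sum_{i=1}^rh_i\le r+D.
\end{equation}

Take the jobs of $R$ in any order. Suppose that the earlier ones cover the
machines $1,\dots,s$. For the next job $j$, find the least
$k\le\min\{r-s,\alpha_j\}$ with $h_{s+k}+a_j/k\le\frac43$, and place $j$ on
the machines $s+1,\dots,s+k$. It fits, because the $h_i$ are sorted. By the
minimality of $k$, Lemma~\ref{lem:cover} applies to the first $k-1$ of these
machines. Adding $h_{s+k}\ge\frac23$ gives
\[
a_j+\sum_{i=s+1}^{s+k}h_i\ge k+\sigma(a_j).
\]
If no such $k$ exists, Lemma~\ref{lem:cover} instead gives
\[
a_j+\sum_{i=s+1}^{r}h_i\ge r-s+\tfrac13+\sigma(a_j).
\]
In that case, add the inequalities of the earlier jobs, and add
$a_{j'}\ge\sigma(a_{j'})$ for each later job $j'$. The sum contradicts
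\eqref{eq:budget} and \eqref{eq:upper}. So every job is placed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Apply Lemma~\ref{lem:layout}. In outcome (B), Lemma~\ref{lem:complete} places
all flat jobs.

In outcome (A), go through the flat jobs by non-decreasing area. If there are
at least $k(\{j\})$ idle machines, add $j$ as a stack of its own, and merge
two low stacks whenever there are two. Stop at the first job that cannot be
added. If this never happens, all big jobs are placed. Otherwise let $R$ be
the set of remaining flat jobs, let $a$ be their least area, and let $q$ be
the number of idle machines. Let $\frac23-u$ be the height of the low stack,
with $u=0$ if there is none. Then
\[
a>\tfrac43q,\qquad 0\le u<\tfrac13,\qquad D=\tfrac23q+u.
\]

\noindent\textbf{Case 1 ($q=0$):}
Here $D<\frac13$, and Lemma~\ref{lem:complete} applies.

\medskip\noindent\textbf{Case 2 ($q\ge1$, $u>0$ and
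$\frac a{q+1}\le\frac23+u$):}
The job of area $a$ has allotment at least $3a>q+1$. Run it on $q+1$ machines
and put the low stack on top of it. This is a block of width $q+1$ with area
above $\frac43q+\frac13\ge q+\frac23$. No idle machine and no low stack
remains. So the new layout has $D<\frac13$, and Lemma~\ref{lem:complete}
applies.

\medskip
In all other cases $q\ge1$, so $a>\frac43$, and we claim that
\begin{equation}\label{eq:D}
D<\tfrac7{12}a.
\end{equation}
If $u=0$, then $D=\frac23q<\frac a2$. Otherwise $\frac23+u<\frac a{q+1}$.
Together with $\frac23<\frac a{2q}$ this gives
\[
D=\Bigl(\frac23+u\Bigr)+\frac23(q-1)<\frac a{q+1}+\frac{a(q-1)}{2q}
=a\Bigl(\frac12+\frac{q-1}{2q(q+1)}\Bigr)\le\frac7{12}a.
\]
The last inequality is equivalent to $(q-2)(q-3)\ge0$, which holds for all
integers $q$.

\medskip\noindent\textbf{Case 3 (Cases 1 and 2 do not apply, and
$|R|\ge2$):}
By \eqref{eq:D}, $D<\frac13+2\sigma(a)$, and Lemma~\ref{lem:complete} applies.

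\medskip\noindent\textbf{Case 4 (Cases 1 and 2 do not apply, and $|R|=1$):}
We spread the layout. As long as there are both an idle machine and a column
of height above $1$, change such a column as follows. Let $k$ be its width.
\begin{itemize}
\item If it has several jobs, it is a stack. Split it into two stacks, one of
which is a single job. Their widths add up to $k$ or $k+1$.
\item If it is a single job $j$, then $k<a_j\le\alpha_j$. Run $j$ on $k+1$
machines.
\end{itemize}
If $k\ge2$, all new loads are at least $\frac23$. In the first step this holds
because both parts have area above $\frac23$, and in the second because the
new height exceeds $\frac k{k+1}$. If $k=1$, the step uses one idle machine
and creates two loads above $\frac13$ whose sum exceeds $1$. Together they
contribute less than $\frac13$ to the deficit.

If the process ends with all heights at most $1$, we run the remaining job $j$
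on $\alpha_j$ consecutive machines so that it ends at time $\frac43$. It fits
because it is flat. Otherwise the process ends with no idle machine. By
\eqref{eq:D}, the new deficit is at most
\[
\frac q3+u=\frac D2+\frac u2<\frac7{24}a+\frac16=\frac13+\sigma(a),
\]
and Lemma~\ref{lem:complete} applies.

\medskip\noindent\textbf{Small jobs.}
In every case, the unreserved time of each machine within $[0,\frac43]$ is now
a single interval. Go through the machines. While the current machine has
total reserved time at most $1$, put the next small job at the start of its
free interval, where it fits. If a small job remained at the end, every
machine would carry more than $1$. This is impossible, since the total area is
at most $m$.

\medskip\noindent\textbf{Running time.}
There are fewer than $3m$ big jobs. Each spreading step creates a column or
uses an idle machine, so there are $O(m)$ steps. Apart from two sorts,
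everything takes time $O(n+m)$. If no job is flat, we need only
Lemma~\ref{lem:layout} and the insertion of the small jobs. The layout
consists of $O(n)$ intervals of equally loaded machines. We skip the intervals
of load above $1$, and every other machine that we visit receives a job. This
takes time $O(n)$.
\end{proof}

Lemma~\ref{lem:find} is proved in Appendix~\ref{app:alg}. Applying
Lemma~\ref{lem:pack} to its selection gives makespan at most
$\frac43d\le\frac43\opt$. The term $m\log m$ arises only if $m<10n$. This
proves Theorem~\ref{thm:main}.

\section{Extension to CPU/GPU Scheduling}\label{sec:gpu}

Let $\pi_j$ be the time of job $j$ on a GPU. We treat the GPUs as Germann et
al.~\cite{GJOT24} do, and include the short argument.

\begin{proof}[Proof of Theorem~\ref{thm:gpu}]
Put $\delta=\varepsilon/4$ and scale the guess to $d=1$. A job with
$\pi_j\le1$ may be sent to the GPUs. Its \emph{size} is $0$, $1$ or $2$
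according as $\pi_j$ lies in $(0,\frac13]$, $(\frac13,\frac23]$ or
$(\frac23,1]$. Its \emph{rounded load} is $\lfloor n\pi_j/(\delta m_g)\rfloor$.
We look for a set of GPU jobs with total size at most $2m_g$ and total rounded
load at most $n/\delta$, together with an admissible selection for the other
jobs on $m_c$ machines. If a schedule of makespan $1$ exists, its GPU jobs
meet both bounds, and Lemma~\ref{lem:exist} provides the selection.

Whether a selection is valid depends only on $6C\in\{0,\dots,6m_c\}$ and on a
signature with $O(1)$ values (Appendix~\ref{app:alg}). A dynamic program over
the jobs computes the least CPU area for every combination of cost, signature,
total size and total rounded load. It takes time $O(n^2m_cm_g/\delta)$.

Lemma~\ref{lem:pack} schedules the CPU jobs within time $\frac43$. On the
GPUs, run the jobs of size $2$ alone and those of size $1$ in pairs, possibly
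with one unpaired job. This needs at most $m_g$ machines and time $\frac43$.
Add each job of size $0$ to a least loaded GPU. The total GPU load is at most
$(1+\delta)m_g$, so the job ends by time $\frac43+\delta$.

The optimum lies between $d_1=\max_j\min\{\pi_j,t_j(m_c)\}$ and $nd_1$.
Bisection with $O(\log(n/\varepsilon))$ guesses finds a successful guess that
is at most $1+\delta$ times the optimum. Finally,
$(1+\delta)(\frac43+\delta)\le\frac43+\varepsilon$.
\end{proof}

\section{Conclusion}

We lowered the ratio of fast algorithms for CMMJS from $1.4353+\varepsilon$ to
$\frac43$, and the running time from $O(nm\log\frac1\varepsilon)$ to
$O(n+\min\{n,m\}\log^2m)$. By Lemma~\ref{lem:tight}, a smaller ratio needs a
stronger lower bound than admissibility. It remains open whether $\frac54$ can
be reached in comparable time. We have not implemented the algorithm, and an
experimental comparison with~\cite{JO26} would be of interest.

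\appendix

\section{Edge Cases}\label{app:edge}

\begin{proof}[Proof of Claim~\ref{cl:edge}]
Below, $X$ is a $5$-job, $Y$ is a $3$-job and $s$ is a $1$-job. Thus
\[
a_X\in(\tfrac83,\tfrac{10}3],\qquad a_Y\in(\tfrac43,2],\qquad
a_s\in(\tfrac13,\tfrac23].
\]
Call $1$-jobs and $2$-jobs \emph{thin}. A set of thin jobs with total
allotment $i\ge1$ has area in $(\frac i3,\frac{2i}3]$.

We use five moves, the first of which appears in~\cite{JO26}. In each block,
one job lies at the bottom across all machines. The others lie directly on top
of it, side by side, each with its own allotment.

\begin{itemize}
\item[(M1)] \emph{$Y$ and $s$ on two machines, if $a_Y/2+a_s\le\frac43$.} Put
$Y$ at the bottom. The block has area above $\frac53$.

\item[(M2)] \emph{$X$ and a light $Y$ on four machines.} Put $X$ at the
bottom. The block has height at most $\frac56+\frac12=\frac43$ and area above
$4$.

\item[(M3)] \emph{A $k$-job $j$ with $k\in\{3,5\}$ and a set $H$ of thin jobs
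of total allotment $k$, on $k$ machines.} If $a_j+a(H)>k-\frac13$, form a
block with $j$ at the bottom. Otherwise $a(H)<\frac{k+1}3$ by \eqref{eq:half},
and we form stacks. The job $j$ has width $\frac{k+1}2$. For $k=3$, the set
$H$ is a stack of width $1$. For $k=5$, split $H$ into parts of total
allotment $2$ and $3$. Since $a(H)<2$, both parts have area in
$(\frac23,\frac43]$, so both are stacks of width $1$. None of these stacks is
low.

\item[(M4)] \emph{$X$, $Y$ and thin jobs of total allotment $2$, on five
machines.} Put $X$ at the bottom. The block has area above
$\frac83+\frac43+\frac23=\frac{14}3$.

\item[(M5)] \emph{$X$, $Y$ and $s$ on five machines.} If their total area
exceeds $\frac{14}3$, form a block with $X$ at the bottom. Otherwise
$a_Y+a_s<2$, so $a_Y/2+a_s<1+a_s/2\le\frac43$. Then apply (M1), and let $X$ be
a stack of width $3$.
\end{itemize}
For each of these blocks, width minus area is less than $\frac13$, and for
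(M2) it is negative.

We now choose moves after which the number of remaining $k$-jobs is even for
every odd $k$. The moves may use any jobs in half mode, and the remaining ones
are paired anew. Thin jobs are chosen by \eqref{eq:parity}. Note that $\tau$
is odd exactly if a $1$-job is left over.

If $\ell=3$, apply (M5) to the leftover jobs, which occupied six machines. If
$\ell=2$, then (R1)--(R3) hold, and we distinguish cases by the allotments of
the leftover jobs.

\medskip\noindent\textbf{Case 1 ($5$ and $3$):}
If $y\ge1$, apply (M2). Otherwise $\tau\ge2$ by (R1), and we apply (M4).

\medskip\noindent\textbf{Case 2 ($3$ and $1$):}
If $\tau\ge3$, apply (M3) with $k=3$. Otherwise $\tau=1$. Then there is a
light $Y$ by (R1), and $a_s\le\frac7{12}$ by (R3). Since
$\frac34+\frac7{12}=\frac43$, we can apply (M1).

\medskip\noindent\textbf{Case 3 ($5$ and $1$):}
If $\tau\ge5$, apply (M3) with $k=5$. Otherwise, by (R2), either $\tau=3$ and
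$y\ge1$, or $\tau=1$ and $y\ge2$. Apply (M2). Now the number of remaining
$3$-jobs is odd, and if $\tau=1$, one of them is light. Continue as in Case~2.

\medskip
The moves (M1)--(M4) use exactly as many machines as the cost of their jobs,
and so do the remaining stacks of jobs in half mode. Before the rearrangement,
the two leftover jobs used one machine more than their cost. So in every case
we save exactly one machine. We create at most one block other than that of
(M2), so $z-A_Z<\frac13$. No $1$-job stays alone, so no stack is low.
\end{proof}

\section{Worst Case Instances}\label{app:tight}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
In both instances all functions $t_j$ are constant.

Take $m=3$ and three jobs with times $1,\frac23,\frac23$, so that $\opt=1$. No
guess below $1$ has a selection, so the algorithm uses $d=1$. The two shorter
jobs have only the half mode. They are paired, and the makespan is $\frac43$.

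Now take $m$ jobs with time $1-\frac1{3m}$ and one job with time $\frac13$.
For $d=1$, giving the first $m$ jobs the full mode is admissible. Two of the
$m+1$ jobs must share a machine, so $\opt=\frac43-\frac1{3m}$.
\end{proof}

\section{Analysis Proofs}\label{app:calc}

\begin{proof}[Proof of Claim~\ref{cl:gain}]
We drop the index $j$ and put $x=\frac34\beta p$. In full mode $c\le\rho(x)$.
For a medium job, $\lceil2x\rceil\le\beta$, so monotony gives
$\gamma(2/3)\le\lceil2x\rceil$. Hence $c\le\rho(x)$ also holds in half mode.
Moreover, a medium job with $\lceil2x\rceil\le5$ is in half mode and has
$2c\le\lceil2x\rceil$.

\medskip\noindent\textbf{Case 1 ($x>16$):}
By \eqref{eq:rho}, $2c<\frac{27}{16}\beta p$. For $p$ at most $1$, $\frac23$,
$\frac47$ and $\frac37$, this bound is at most $2\beta$, $\frac98\beta$,
$\beta$ and $\frac45\beta$, respectively. All statements follow.

\medskip\noindent\textbf{Case 2 ($x\le16$):}
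Now $c\le\lceil x\rceil$, which is at most $\beta$ for a long job.

(a) A medium job has $x\le\beta/2$. So $g<0$ forces $\beta$ to be odd, $g=-1$
and $x>\frac{\beta-1}2$. The job is not in half mode, so $\beta\ge7$. Thus
$p>\frac23\cdot\frac{\beta-1}\beta\ge\frac47$.

(b) Here $x\le\frac38\beta$. For $\beta=4,5,6,7$ we get $2c\le3,4,5,6$,
respectively. For $\beta\ge8$ we get $2c<\frac34\beta+2\le\beta$.

(c) Here $x\le\frac9{28}\beta$. For $\beta\ge13$ we get
$2c<\frac9{14}\beta+2\le\frac45\beta$. For smaller $\beta$ the bounds are as
follows, and each of them is at most $\frac45\beta$.
\[
\begin{array}{c|cccccccccc}
\beta&3&4&5&6&7&8&9&10&11&12\\\hline
\text{bound on }2c&2&3&4&4&5&6&6&8&8&8
\end{array}\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:phi}]
The $i$-th term of $\Phi$ is convex for $b\le2i$ and constant for $b\ge2i$. So
$\Phi$ is convex between consecutive even integers, and it suffices to check
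$b=1$ and the even integers. The values $\Phi(1)=0$, $\Phi(2)=1$ and
$\Phi(4)=\frac73$ give the first bound. For an integer $\nu\ge2$,
\[
\Phi(2\nu)=\nu+\sum_{i=\nu+1}^{2\nu}\Bigl(\frac{2\nu}i-1\Bigr)
=2\nu T_\nu-\frac12,
\qquad\text{where }T_\nu=\frac1{4\nu}+\sum_{i=\nu+1}^{2\nu}\frac1i.
\]
We have $T_2=\frac{17}{24}$ and
$T_{\nu+1}-T_\nu=\frac1{(2\nu+1)(2\nu+2)}-\frac1{2\nu(2\nu+2)}<0$. This gives
the second bound.
\end{proof}

\section{The Full Algorithm}\label{app:alg}

In this appendix we prove Lemma~\ref{lem:find}. Let
$d_0=\frac1m\sum_jt_j(1)\le\opt$. We only test guesses $d\ge d_0$, so jobs
with $t_j(1)\le d_0/3$ are always small. We add up their work once, in time
$O(n)$. The number $N$ of the other jobs is at most $\min\{n,3m\}$. If $N=0$,
the empty selection is admissible for $d_0$. So assume $N\ge1$.

The combination of geometric rounding and convolution in the next proof
follows~\cite{JL18,GJO23}. Convexity on residue classes is a folklore device
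for knapsack problems with small weights; see~\cite{Paw26,Zho26} for recent
work on the multiple-choice case. We prove the version that we need. We also
use the following consequence of the SMAWK
algorithm~\cite[Lemma~3.2 of the arXiv version]{AT19}: the
$(\min,+)$-convolution of an arbitrary sequence with a convex sequence can be
computed in time linear in their total length. Infinite entries of the
arbitrary sequence are represented by a sufficiently large number.

\begin{lemma}\label{lem:test}
For a guess $d\ge d_0$, one can in time $O(N\log m)$ either find a valid
selection of least area, or report that no admissible selection exists. If
$m\ge10N$, a selection found in this way has no flat job.
\end{lemma}

\begin{proof}
Scale to $d=1$ and compute all modes by binary search. If $\gamma_j(1)=\infty$
for some job, there is no selection.

\medskip\noindent\textbf{Many machines.}
Give each big job the half mode if $t_j(1)\le\frac23$, and the full mode
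otherwise. Then $\alpha_j=\gamma_j(1)$ for all $j$, so no selection has
smaller area. If the cost is at most $m-\frac12$, return this selection. If
the cost is larger and $m\ge10N$, report failure. This is correct: if the area
were at most $m$, then \eqref{eq:rho} would give
$C\le\frac{27}{32}m+N\le m-\frac12$. From now on $m<10N$.

\medskip\noindent\textbf{The table.}
Multiply all costs by $6$ to make them integers. The \emph{signature} of a
partial selection consists of $\min\{\tau,4\}$, $\min\{y,2\}$ and three bits.
The bits record whether there is a $3$-job, a $5$-job, and a $1$-job of area
above $\frac7{12}$. Cost and signature decide validity, and the signature of a
disjoint union is determined by the signatures of its parts. We tabulate the
least area for every signature and every cost in $\{0,\dots,6m\}$. Adding the
jobs one at a time would take time $O(Nm)$. Instead we add them in groups.

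Two jobs have the same \emph{type} if they have the same modes at the same
costs and, in case the half mode is among these, the same signature in half
mode. If a job has the half mode, its area in full mode is at most
$\frac{10}3$, so all its costs are at most $18$. Hence there are $O(1)$ such
types. Every other job has the full mode and possibly the flat mode. By the
definition of $\rho$, these jobs form $O(\log m)$ types.

Fix a set of jobs of one type. Let $\Lambda$ be the least common multiple of
the nonzero costs and cost differences of this type, and let $P=3\Lambda$. For
$r\in\{0,\dots,4\}$, let $F_r(c)$ be the least area of an assignment of modes
to these jobs that has cost $c$ and exactly $r$ jobs in half mode, or at least
$4$ such jobs if $r=4$. Put $F_r(c)=\infty$ if there is none. The value $r$
determines the signature. We claim that
\begin{equation}\label{eq:convex}
F_r(c+P)+F_r(c'-P)\le F_r(c)+F_r(c')\qquad\text{whenever }c'\ge c+2P.
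\end{equation}

Let $\chi$ and $\chi'$ be optimal assignments for $c$ and $c'$. Form a
directed multigraph on the at most four modes, with an arc from $\chi(j)$ to
$\chi'(j)$ for each job $j$ on which they differ. Decompose it into cycles and
into paths that lead from a mode used more often by $\chi$ to a mode used more
often by $\chi'$. There are at most four possible pairs of endpoints. The
\emph{value} of a path is the cost of its last mode minus the cost of its
first mode.

The values add up to $c'-c\ge6\Lambda$, and each positive value divides
$\Lambda$. Group the positive paths with equal endpoints into bundles of value
exactly $\Lambda$. Less than $\Lambda$ remains for each pair of endpoints, so
there are at least three bundles. Exchange $\chi(j)$ and $\chi'(j)$ for all
jobs in three of the bundles. The costs become $c+P$ and $c'-P$, and the sum
of the two areas is unchanged. Both new numbers of jobs in half mode lie
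between the two old numbers, so $r$ is unchanged as well. This proves
\eqref{eq:convex}.

By \eqref{eq:convex}, on each residue class modulo $P$ the function $F_r$ is
finite on an interval and convex there. Only $O(1)$ classes contain finite
values: a type with the half mode has $\Lambda=O(1)$, and for the other types
all costs are multiples of $\Lambda$. Split the table into residue classes
modulo $P$ and apply the convolution algorithm to each of them. This adds all
jobs of one type to the table in time $O(m)$.

It remains to compute the functions $F_r$ for a type with $\nu$ jobs. Without
the half mode, sort the jobs by the difference of their two areas, if they
have two modes. With the half mode, split the jobs into two halves, recurse,
and convolve the results as above in time $O(\nu)$. Both methods take time
$O(\nu\log(2\nu))$. Altogether we need time $O(N\log(2N)+m\log m)=O(N\log m)$.
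Stored minimizers give the selection itself. If no valid entry of the table is
finite, we report failure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:find}]
Call a guess \emph{accepted} if it has an admissible selection.
Lemma~\ref{lem:test} decides this, and by Lemma~\ref{lem:exist} every
$d\ge\opt$ is accepted. If $d_0$ is accepted, we are done. Otherwise we
maintain a rejected guess $d^-$, initially $d_0$, and a larger value $d^+$
that is accepted or infinite, initially $\infty$. Thus $d^-<\opt$ at all
times.

In unscaled terms, the small jobs, the modes, their costs and the signatures
depend on $d$ only through the comparisons
\[
d\ge t_j(k)/\theta\quad
\bigl(k\in[m],\ \theta\in\{\tfrac13,\tfrac49,\tfrac12,\tfrac7{12},\tfrac23,1\}\bigr)
\qquad\text{and}\qquad
d\ge\frac{3w_j(\gamma_j(d))}{4k}\quad(k\in[m]).
\]
The thresholds of the first kind form $6N$ sorted lists of length $m$, whose
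entries can be evaluated in constant time. We search them by medians, in the
spirit of~\cite{LT94}. In each round, restrict every list to $(d^-,d^+)$ by
binary search. Weight the median of each nonempty list by the length of the
list, and test the weighted median of these medians. It replaces $d^+$ if it
is accepted, and $d^-$ otherwise. A round takes time $O(N\log m)$ and removes
at least a quarter of the remaining thresholds. So after
$O(\log(Nm))=O(\log m)$ rounds none is left. Now every $\gamma_j(d)$ is
constant on $[d^-,d^+)$. The thresholds of the second kind therefore form at
most $N$ sorted lists, and we remove them in the same way.

Afterwards, the same selections are valid for all $d\in[d^-,d^+)$, with the
same unscaled areas, and the procedure of Lemma~\ref{lem:test} takes the same
branch for all these $d$. Run it for $d^-$. If it reports failure, it does so
on the whole interval, and no guess in the interval is accepted. If it returns
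a selection of unscaled area $A$, then the accepted guesses in the interval
are exactly those with $d\ge A/m$.

Return the least accepted guess in $[d^-,d^+)$ if there is one, and $d^+$
otherwise, together with its selection. If $\opt<d^+$, then $\opt$ is an
accepted guess in the interval. So in either case the returned guess is at
most $\opt$. The total time is $O(n+N\log^2m)$. If $m\ge10n$, then $m\ge10N$,
and the selection has no flat job.
\end{proof}

\end{document}
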